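# SHARP EXPONENTS FOR THE EXACT QTT RANKS OF THE INVERSE LAPLACE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact quantized tensor train (QTT) representations of the inverse of the finite difference Dirichlet Laplacian on a uniform grid of $n^d$ points, $n=2^l$. As usual, each binary digit of the row index is paired with the same digit of the column index. For $d=1$ the ranks are known to be at most 5. We prove that for every fixed $d\ge2$ the largest rank in the interleaved ordering of the digits is of order $n^{d(d-1)/(2d-1)}$. For $d=2$ we show that the resulting exponent $2/3$ is the smallest over all orderings, and that the smallest exponent over all binary trees is $1/2$. These two lower bounds match the upper bounds up to a power of $\log n$. The proofs combine analytic interpolation with Wronskian estimates and Liouville's inequality.

**Key words.** tensor rank, quantized tensor train (QTT), tree tensor network, discrete Laplace operator, Green's function, lower bounds

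**AMS subject classifications.** 15A69, 65F99, 39A12

## 1. Introduction

An exact low-rank tensor representation of an inverse matrix gives a direct solver with no truncation error. Kazeev and Khoromskij [9] found such a representation, of QTT ranks at most 5, for the inverse of the one-dimensional Dirichlet Laplace matrix. They remarked, without proof, that the exact ranks do not stay bounded in more dimensions. However, in more dimensions there are many natural ways to arrange the binary digits of the indices, and the ranks depend strongly on the choice. We ask how much can be gained by choosing well.

The matrices we consider are

$$\boldsymbol\Delta=\sum_{k=1}^d a_k\,\mathbb I_n^{\otimes(k-1)}\otimes\operatorname{tridiag}(-1,2,-1)\otimes\mathbb I_n^{\otimes(d-k)},\qquad \boldsymbol G=\boldsymbol\Delta^{-1},\tag{1.1}$$

where $n=2^l$, $l\ge2$, and the coefficients $a_k>0$ are fixed. Rows and columns are indexed by $\Omega=\{0,\dots,n-1\}^d$.

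The virtual dimensions, or *digits*, form the set $\mathcal D=\{1,\dots,d\}\times\{0,\dots,l-1\}$. The digit $(k,j)$, of *direction* $k$ and *level* $j$, carries the coefficient of $2^j$ in the $k$th coordinate. For $S\subset\mathcal D$ let $X(S)$ be the set of points of $\Omega$ whose digits outside $S$ vanish. We denote by $r(S)$ the rank of the unfolding

$$\big(\boldsymbol G(x+y,\;x'+y')\big)_{(x,x')\in X(S)^2,\ (y,y')\in X(S^c)^2},\qquad S^c=\mathcal D\setminus S.\tag{1.2}$$

Every ordering $\pi$ of $\mathcal D$ defines a QTT format [11, 15]. The minimal ranks of $\boldsymbol G$ in this format are the numbers $r(S)$ for the initial segments $S$ of $\pi$ [16, Theorem 2.1]. We write $R(\pi)$ for the largest of them. The *sequential* ordering, used in [9], takes the directions one after another. The *interleaved* ordering $\pi_{\rm int}$, used for example in [1, 14], sorts the digits by level.

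More generally, let $\mathcal T$ be a *binary tree*, by which we mean a tree with leaves $\mathcal D$ and inner nodes of degree three. Each edge splits the digits into two sets $S$ and $S^c$, and $r(S)$ is the minimal rank on this edge in the hierarchical format [6, 7]. We write $R(\mathcal T)$ for the maximum over the edges.

In this paper we prove that for every $d\ge2$

$$c\,n^{\frac{d(d-1)}{2d-1}}\le R(\pi_{\rm int})\le C\,n^{\frac{d(d-1)}{2d-1}}\tag{1.3}$$

(Theorem 5.1). The exponent is $2/3$ for $d=2$ and $6/5$ for $d=3$. It vanishes for $d=1$, in agreement with [9]. For $d=2$ we also optimize over the formats (Theorem 7.3):

$$\frac{c\,n^{2/3}}{l^{14}}\le\min_\pi R(\pi)\le C\,n^{2/3},\qquad \frac{c\,n^{1/2}}{l^{13}}\le\min_{\mathcal T}R(\mathcal T)\le C\,n^{1/2}.\tag{1.4}$$

The positive constants $c,C$ depend only on $d$ and the coefficients $a_k$.

Earlier bounds on exact QTT ranks of inverses mostly concern one dimension. They cover band Toeplitz matrices [22], band circulants [20], and tight-binding Green's functions [18]. The closest result in more dimensions is that the inverse of a Kronecker sum reduces to a Cauchy matrix at the cut between its two factors; see [8, Theorem 2]. For $d=2$ this gives rank $n$ in the sequential ordering. That argument needs an eigenbasis which factorizes across the cut, so it does not apply to cuts through the digits of a direction. We know of no earlier determination of the exponents in (1.3) and (1.4). Approximate inverses, constructed for example in [5, 12], can have much smaller ranks and are not our subject.

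Our tools are classical. We use discrete exponentials [4, 10] and the Wronskian method of Brownawell and Masser [2] and Voloch [19], which was applied to sparse polynomials in [3, 13]. We also follow Laurent's method of interpolation determinants (see [21]), in which an analytic upper bound for a determinant is compared with an arithmetic lower bound.

## 2. Notation and a column of the inverse

From now on $d\ge2$. The letters $c,C$ denote positive constants that do not depend on $l$ and may change from line to line. We write $|\cdot|$ for the maximum norm of a vector and $e_k$ for the coordinate vectors. The norm $\|f\|$ of a polynomial is the sum of the moduli of its coefficients.

*Sets of digits.* We denote by $S_{<j}$ and $S_{\ge j}$ the parts of $S$ with levels below $j$ and at least $j$. Clearly $r(S)=r(S^c)\ge1$, and moving one digit across the cut changes $r(S)$ by a factor of at most 4.

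*The symbol.* Let $P(z)=\sum_k a_k(2-z_k-z_k^{-1})$. Its zeros are the points $(e^{\kappa},e^{\mathrm i\theta_2},\dots,e^{\mathrm i\theta_d})$, where $\theta\in\mathbb C^{d-1}$ and $\kappa=\kappa(\theta)$ is any solution of

$$\sinh^2(\kappa/2)=\sum_{k=2}^d\frac{a_k}{a_1}\sin^2(\theta_k/2).$$

For real $\theta$ we take $\kappa\ge0$. There are constants $c_0,C_0>0$ such that

$$|\operatorname{Re}\kappa(\theta)|\le C_0|\theta|\ \text{ on }\mathbb C^{d-1},\qquad \kappa(\theta)\ge c_0|\theta|\ \text{ on }[-\pi,\pi]^{d-1}.\tag{2.1}$$

The second bound is immediate. The first follows from $\sinh(|\operatorname{Re}\kappa|/2)\le|\sinh(\kappa/2)|\le C_0\sinh(|\theta|/2)\le\sinh(C_0|\theta|/2)$ with a suitable $C_0\ge1$.

*A column of the inverse.* Let $h=\pi/(n+1)$. The sine transform in directions $2,\dots,d$ shows that the column $u(x)=\boldsymbol G(x,(n-1)e_1)$ is

$$u(x)=\Big(\frac2{n+1}\Big)^{d-1}\sum_{\nu\in\{1,\dots,n\}^{d-1}}\frac{\sinh((x_1+1)\kappa(h\nu))}{a_1\sinh((n+1)\kappa(h\nu))}\prod_{k=2}^d\sin(h\nu_k)\sin((x_k+1)h\nu_k).\tag{2.2}$$

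We use (2.2) to define $u$ on all of $\mathbb Z^d$.

*The rank of a pair of spaces.* Define a linear functional on Laurent polynomials by $\Phi(z^x)=u(x)$. By (2.2), it is a combination of evaluations at zeros of $P$. It is therefore defined on the quotient ring $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]/(P)$.

For subspaces $U,W\subset\mathcal R$ let $\operatorname{rk}(U,W)$ be the rank of the bilinear form $\Phi(fg)$ on $U\times W$. It is monotone and subadditive in each argument. We write $UW$ for the span of all products and $V(S)$ for the span of the monomials $z^x$, $x\in X(S)$. Since $(u(x+y))$ is a submatrix of (1.2),

$$\operatorname{rk}(V(S),V(S^c))\le r(S).\tag{2.3}$$

Positivity alone gives a first lower bound.

**PROPOSITION 2.1.** *For every $d\ge2$ and every ordering $\pi$ we have $R(\pi)\ge\frac12\sqrt n$.*

*Proof.* By (2.2), $v(t)=u((t+1)e_1)-u(te_1)$ is a positive combination of the functions $\cosh((t+\frac32)\kappa(h\nu))$. Hence it is a positive combination of at least $n$ distinct real exponentials. By the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants, every matrix $(v(s_i+t_j))$ of order at most $n$, with increasing $s_i$ and $t_j$, is nonsingular.

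Choose an initial segment $S$ containing $\lfloor(l-1)/2\rfloor$ of the digits $(1,1),\dots,(1,l-1)$. Let $s$ run over the integers formed by these digits, and $t$ over those formed by the remaining digits of this list. Because the digit $(1,0)$ is unused, $(v(s+t))$ is obtained from a submatrix of (1.2) by subtracting pairs of rows or pairs of columns. Thus $r(S)\ge2^{\lfloor(l-1)/2\rfloor}$. ∎

## 3. Upper bounds on the ranks

**LEMMA 3.1.** *Let $0\le j\le l$ and $m=2^j$. Then*

$$r(\mathcal D_{\ge j})\le C\min\{m^{d-1},(n/m)^d\}.$$

*If $S$ consists of $q$ consecutive digits of one direction, then $r(S)\le C2^q$.*

*Proof.* Let $g(x)=(2n+2)^{-d}\sum_\theta e^{\mathrm i\theta\cdot x}/P(e^{\mathrm i\theta})$, where $\theta$ runs over the nonzero elements of $h\mathbb Z^d/2\pi\mathbb Z^d$. With $\mathbf 1=(1,\dots,1)$, the eigenvector expansion of $\boldsymbol G$ reads

$$\boldsymbol G(x,x')=\sum_{\sigma=\operatorname{diag}(\pm1,\dots,\pm1)}\det\sigma\cdot g\big(x+\mathbf 1-\sigma(x'+\mathbf 1)\big).$$

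The arguments of $g$ lie in $[1-n,2n]^d$. At every nonzero point of this cube, the difference operator with symbol $P$ takes $g$ to the constant $-(2n+2)^{-d}$.

Fix $\sigma$. Its term in (1.2) has entries $\pm g(p+t)$, where $p=x-\sigma x'$ depends on the row and $t=y+\mathbf 1-\sigma(y'+\mathbf 1)$ on the column. For $q$ consecutive digits of one direction, $p$ takes fewer than $2^{q+1}$ values. For $S=\mathcal D_{\ge j}$ it takes at most $(2n/m)^d$ values.

In the latter case $p\in m\mathbb Z^d$, and $t$ runs over a cube with $2m-1$ points per side. This cube contains $-p$ for at most $2^d$ values of $p$. For every other $p$, the difference operator takes the row $g(p+\cdot)$ to a constant in the interior of the cube. A function with this property is determined by the constant and its boundary values. These rows therefore span a space of dimension at most $2d(2m)^{d-1}+1$. ∎

**COROLLARY 3.2.** *We have $R(\pi_{\rm int})\le Cn^{d(d-1)/(2d-1)}$. For $d=2$ there is a binary tree with $R(\mathcal T)\le Cn^{1/2}$.*

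*Proof.* Every cut of $\pi_{\rm int}$ differs from a cut between two levels by fewer than $d$ digits. The minimum in Lemma 3.1 is largest at $m=n^{d/(2d-1)}$, which gives the first claim.

For the second, put $j=\lceil l/2\rceil$ and join three trains at one node. The first carries $\mathcal D_{<j}$ in the interleaved ordering, with level 0 at its free end. The other two carry the remaining digits of directions 1 and 2, each in the natural order. An edge cuts off a single digit, a set within one digit of some $\mathcal D_{<i}$ with $i\le j$, or at most $l/2$ consecutive digits of one direction. In each case the rank is at most $Cn^{1/2}$. ∎

## 4. The kernel of the bilinear form

For sets $Y_2,\dots,Y_d$ of integers let

$$W(Y_2,\dots,Y_d)=\operatorname{span}\{z^y:\ y\in\{0,1\}\times Y_2\times\dots\times Y_d\}.$$

We show that a polynomial annihilated by such a space is exponentially small on the zeros of $P$ near $\mathbf 1$. Only the sizes of the sets $Y_k$ enter the estimate, which will allow us to treat arbitrary orderings.

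**LEMMA 4.1.** *Let $F$ be entire on $\mathbb C^{d-1}$ with $|F(t)|\le1$ for $|t|\le9\rho$. In each variable choose $M\ge1$ distinct nodes of modulus at most $\rho$, and let $\Pi F$ be the tensor-product Lagrange interpolant. Then $|F-\Pi F|\le2^d4^{-M}$ for $|t|\le\rho$.*

*Proof.* Let $E_k$ be the remainder operator in the $k$th variable. By Hermite's integral formula, its norm from the disc of radius $9\rho$ to the disc of radius $\rho$ is at most $\frac98\,4^{-M}<1$. It remains to expand $I-\Pi=I-\prod_k(I-E_k)$. ∎

**LEMMA 4.2.** *For every sufficiently small $\varepsilon$, a negative power of two, there are $c,C>0$ such that the following holds when $\varepsilon n\ge1$. Let $f$ be a polynomial with exponents in $[0,\varepsilon n)^d$, and let each $Y_k$ consist of $M\ge1$ integers from $[0,\varepsilon n)$. If $\Phi(fg)=0$ for all $g\in W(Y_2,\dots,Y_d)$, then*

$$|f(z)|\le n^Ce^{-cM}\|f\|$$

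*at every zero $z=(e^\kappa,e^{\mathrm i\theta})$ of $P$ with $\theta\in\mathbb C^{d-1}$ and $|\theta|\le cM/n$.*

*Proof.* For $p\ge0$ put $\chi_p(\theta)=\sum_{q=0}^pe^{(p-2q)\kappa}=\sinh((p+1)\kappa)/\sinh\kappa$. This is a polynomial in $\cosh\kappa$, hence an entire function of $\theta$. Write $f=\sum f_xz^x$ and $\hat x=(x_2,\dots,x_d)$, and define

$$F_j(\theta)=\sum_xf_x\,\chi_{x_1+j}(\theta)\,e^{\mathrm i\theta\cdot\hat x},\qquad j=0,1.$$

With $B=C_0+d$, the bound (2.1) and the identity $\chi_{p+1}-e^{-\kappa}\chi_p=e^{(p+1)\kappa}$ give

$$|F_j(\theta)|\le n\,e^{B\varepsilon n|\theta|}\|f\|,\qquad z_1f(z)=F_1(\theta)-z_1^{-1}F_0(\theta).\tag{4.1}$$

We require $\varepsilon\le\frac14$, $B\varepsilon\le c_0/2$, $9\varepsilon\le c_0/(2d)$, and $e^{9\pi B\varepsilon}\le2$.

Expanding the sines in (2.2), we obtain for $x_1\ge0$

$$u(x)=\sum_{1\le|\nu_k|\le n}w_\nu\,\chi_{x_1}(h\nu)\,e^{\mathrm ih\nu\cdot\hat x},\qquad n^{-C}e^{-\pi C_0|\nu|}\le|w_\nu|\le n^Ce^{-\pi c_0|\nu|}.\tag{4.2}$$

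Consider the trigonometric polynomials $\psi_j(t)=\sum_\nu w_\nu F_j(h\nu)e^{\mathrm i\pi\nu\cdot t}$. By (4.1) and (4.2), they are bounded by $n^C\|f\|$ for $|\operatorname{Im}t|\le c_0/(2d)$. Moreover, $\psi_j(\hat y/(n+1))=\Phi(fz^{(j,\hat y)})=0$ for $\hat y\in Y_2\times\dots\times Y_d$. Lemma 4.1 yields $|\psi_j(t)|\le n^C4^{-M}\|f\|$ for $|t|\le\varepsilon$.

We now use the two-constants theorem [17, Chapter 4]. If a holomorphic function of one variable is bounded by 1 in this strip and by $\delta\le1$ in the disc $|t|\le\varepsilon$, then it is bounded by $\delta^\gamma$ on $[-1,1]$. Here $\gamma>0$ depends only on the strip and the disc. Applying this to each variable in turn, we get $|\psi_j|\le n^Ce^{-c_1M}\|f\|$ on $[-1,1]^{d-1}$ with a constant $c_1>0$. The Fourier coefficients of $\psi_j$ obey the same bound, so

$$|F_j(h\nu)|\le n^Ce^{\pi C_0|\nu|-c_1M}\|f\|,\qquad \nu\in\{1,\dots,n\}^{d-1}.$$

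Finally, interpolate $F_j$ at the points $h\nu$, $\nu\in\{1,\dots,Q\}^{d-1}$, where $Q=\lceil c_2M\rceil$ and $0<c_2\le1$. In one variable, the Lebesgue function on the disc of radius $hQ$ is at most

$$\sum_{q=1}^Q\frac{(2Q)^{Q-1}}{(q-1)!\,(Q-q)!}\le(4e)^Q.$$

Also $|F_j|\le n2^Q\|f\|$ for $|\theta|\le9hQ$. By Lemma 4.1,

$$|F_j(\theta)|\le n^C\big((4e)^{dQ}e^{\pi C_0Q-c_1M}+2^{-Q}\big)\|f\|\qquad\text{for }|\theta|\le hQ.$$

For a small constant $c_2$ this is at most $n^Ce^{-cM}\|f\|$. Since $hQ\ge c_2M/n$ and $z_1^{\pm1}$ are bounded by (2.1), the claim follows from (4.1). ∎

We fix such an $\varepsilon$, small enough to serve for every numbering of the directions.

## 5. The QTT ranks in the interleaved ordering

**THEOREM 5.1.** *Let $d\ge2$ and $a_1,\dots,a_d>0$. If $m=2^j$ and $l^d\le m\le n$, then*

$$c\min\{m^{d-1},(n/m)^d\}\le r(\mathcal D_{\ge j})\le C\min\{m^{d-1},(n/m)^d\}.$$

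*Consequently, (1.3) holds for all $l\ge2$.*

*Proof.* The upper bounds were proved in section 3. Denote the minimum by $D$. Let $\eta\in(0,\varepsilon]$ be a small constant; the constants $c,C$ below do not depend on it. We may assume that $\eta D^{1/d}\ge1$, since otherwise $D$ is bounded. Let $K$ be the largest power of two not exceeding $\eta D^{1/d}$, and put $m'=\varepsilon n/K$ and $Q=\lceil K^{1/(d-1)}\rceil$. Then

$$m\le m'\le\varepsilon n,\qquad KQ\le2\eta m,\qquad Kl\le\eta m.\tag{5.1}$$

The $K^d$ monomials $z^{m'p}$, $p\in\{0,\dots,K-1\}^d$, lie in $V(\mathcal D_{\ge j})$. We show that they define independent functionals on $V(\mathcal D_{<j})$. Suppose they do not. Then some combination

$$f=\sum_{p=0}^{K-1}z_1^{m'p}f_p(z_2^{m'},\dots,z_d^{m'}),\qquad\|f\|=1,$$

satisfies the hypothesis of Lemma 4.2 with $Y_k=\{0,\dots,m-1\}$.

Choose $K$ distinct vectors $\nu\in\{1,\dots,Q\}^{d-1}$. For $\tau\in[0,2\pi)^{d-1}$ put

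$$\theta^\nu=(\tau+2\pi\nu)/m',\qquad \xi_\nu=e^{m'\kappa(\theta^\nu)}\in[1,e^{CQ}].$$

By (5.1), $|\theta^\nu|\le8\pi\eta m/(\varepsilon n)$. For small $\eta$ these points lie in $(0,1]^{d-1}$ and within the range of Lemma 4.2. Hence

$$\Big|\sum_{p=0}^{K-1}f_p(e^{\mathrm i\tau})\,\xi_\nu^p\Big|\le n^Ce^{-cm}\qquad\text{for all chosen }\nu.\tag{5.2}$$

The nodes $\xi_\nu$ are separated for most $\tau$. Indeed, if $\nu_k>\nu'_k$, then

$$\frac{\partial}{\partial\tau_k}\big(\cosh\kappa(\theta^\nu)-\cosh\kappa(\theta^{\nu'})\big)=\frac{a_k}{a_1m'}\big(\sin\theta^\nu_k-\sin\theta^{\nu'}_k\big)\ge\frac c{n^2}.$$

The difference of the hyperbolic cosines is therefore at most $\delta$ in modulus only on a set of normalized measure at most $C\delta n^2$. There are at most $n^2$ pairs $\nu,\nu'$. Taking $\delta=cn^{-d-3}$, we find that all distances $|\xi_\nu-\xi_{\nu'}|$ are at least $n^{-C}$ outside an exceptional set of normalized measure at most $\frac12n^{1-d}$.

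Outside this set, the coefficients of the Lagrange basis polynomials with nodes $\xi_\nu$ are at most $(e^{CQ}n^C)^K$. Thus (5.1) and (5.2) give

$$|f_p(e^{\mathrm i\tau})|\le e^{-cm+CK(Q+l)}\le e^{-cm+C\eta m}.$$

Since $f_p$ has at most $n^{d-1}$ terms, $|f_p(e^{\mathrm i\tau})|^2$ never exceeds $n^{d-1}$ times its mean. The exceptional set therefore contributes at most half of this mean. By Parseval's identity and $l\le\eta m$,

$$1=\|f\|\le\sqrt2\,n^de^{-cm+C\eta m}\le e^{-cm+C'\eta m},$$

with $C'$ independent of $\eta$. This is false for small $\eta$. By (2.3), $r(\mathcal D_{\ge j})\ge K^d\ge(\eta/2)^dD$.

For large $l$ we may take $m$ within a factor of two of $n^{d/(2d-1)}$, which proves (1.3). The remaining values of $l$ only affect the constant. ∎

## 6. Spaces of monomials in two dimensions

Let $d=2$. For an arbitrary set of digits, $X(S)$ need not be a piece of a lattice, and the periodicity used in (5.2) is lost. We replace it with the geometry of the curve $P=0$.

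*The parametrization.* Let $\omega=e^{\mathrm i\varphi}$, where $0<\varphi<\pi/2$ and $\tan^2\varphi=a_1/a_2$. As for the discrete exponentials of [4, 10], put

$$\alpha(s)=\frac{1+\omega s}{1-\omega s},\qquad\beta(s)=\frac{1+\omega^{-1}s}{1-\omega^{-1}s},\qquad z_1=\alpha\beta,\qquad z_2=\alpha/\beta.$$

Then

$$P(z(s))=\frac{16s^2(a_2\sin^2\varphi-a_1\cos^2\varphi)}{(1-\omega^2s^2)(1-\omega^{-2}s^2)}=0.$$

This substitution embeds $\mathcal R$ into $\mathbb C(s)$. Indeed, every element of $\mathcal R$ has the form $g_0(z_2)+z_1g_1(z_2)$, and the map $s\mapsto-1/s$ fixes $z_2$ and inverts $z_1$. So an element that vanishes identically in $s$ has $g_0=g_1=0$.

We call the four distinct points $\pm\omega^{\pm1}$ *punctures*. The monomial $z^x=\alpha^{x_1+x_2}\beta^{x_1-x_2}$ has orders $\pm(x_1+x_2)$ and $\pm(x_1-x_2)$ there. It has no other zeros or poles on the Riemann sphere.

If $U\subset\mathcal R$ has dimension $N$, its nonzero elements have exactly $N$ different orders at any point $p$. We denote the sum of these orders by $o_p(U)$.

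**LEMMA 6.1.** *Let $U$ be spanned by monomials and have dimension $N$. Then $o_0(U)\le\frac32N^2$. If $\mathcal B$ and $\mathcal B'$ are the sets of exponents of two monomial bases of $U$, then*

$$\sum_{x\in\mathcal B}x_k-\sum_{x\in\mathcal B'}x_k\le\tfrac12N^2,\qquad k=1,2.\tag{6.1}$$

*Proof.* The Wronskian of a basis of $U$ is a nonzero rational function. Using bases with distinct orders, one sees that its order is $o_p(U)-\binom N2$ at a finite point $p$ and $o_\infty(U)+\binom N2$ at infinity. These orders sum to zero. Hence

$$\sum_{p\text{ a puncture}}o_p(U)+\sum_{\text{other }p}\Big(o_p(U)-\binom N2\Big)=N(N-1),$$

where the second sum includes $\infty$ and has nonnegative terms.

At any point $p$, the orders of the elements of any basis sum to at most $o_p(U)$. Using one monomial basis at all four punctures shows that the first sum is nonnegative. This gives the bound on $o_0(U)$. Using $\mathcal B$ at the two zeros of $z_k$ and $\mathcal B'$ at its two poles shows that the first sum is at least twice the left-hand side of (6.1). ∎

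*The effective number of digits.* For $S\subset\mathcal D$ define

$$\mu(S)=\min_{0\le j\le l}\big(j+|S_{\ge j}|\big).\tag{6.2}$$

The monomials with exponents in $[0,2^j)^2$ span only $O(2^j)$ dimensions, so $\dim V(S)\le C2^{\mu(S)}$. The next lemma shows that there is little further loss.

**LEMMA 6.2.** *For every $S\subset\mathcal D$ we have $\dim V(S)\ge2^{\mu(S)}/(64l^2)$.*

*Proof.* Let $L$ be the power of two with $2l\le L<4l$. We may assume that $2^{\mu(S)}>2L^2$. List the $\mu(S)$ highest digits of $S$ by nondecreasing level, starting from position 0. By (6.2), the digit in position $i$ has level at least $i$. Discard the first $\log_2(2L^2)$ digits and renumber. Now the digit $(k,j)$ in position $i$ satisfies $2^j\ge2L^22^i$.

Let $X_i$ be the set of $2^i$ points generated by the first $i$ digits, and let $N_i$ be the dimension spanned by the corresponding monomials. We claim that

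$$N_{i+1}\ge2N_i-2^{i+1}/L.\tag{6.3}$$

We have $X_{i+1}=X_i\cup(X_i+2^je_k)$, and $x_k<2^j$ on $X_i$. Let $N_{<t}$ and $N_{\ge t}$ be the dimensions spanned by the monomials from $X_{i+1}$ with $x_k<t$ and $x_k\ge t$. Choose bases $\mathcal B,\mathcal B'\subset X_{i+1}$ greedily, by decreasing and by increasing $x_k$, respectively. They contain $N_{\ge t}$ and $N_{i+1}-N_{<t}$ points with $x_k\ge t$. So (6.1) becomes

$$\sum_{t\ge1}\big(N_{<t}+N_{\ge t}-N_{i+1}\big)\le\tfrac12N_{i+1}^2\le2\cdot4^i,$$

and all terms are nonnegative.

Consider the $2^j/L$ integers $t$ with $2^j-2^j/L<t\le2^j$. For these we have $N_{\ge t}\ge N_i$. A point of $X_i$ with $x_k\ge t$ has $\log_2L$ prescribed digits equal to one. There are at most $2^i/L$ such points, so $N_{<t}\ge N_i-2^i/L$. Therefore

$$2N_i-2^i/L-N_{i+1}\le2\cdot4^iL/2^j\le2^i/L,$$

which is (6.3).

The ratio $N_i/2^i$ starts at 1 and loses at most $1/L$ in each of at most $l$ steps. It thus stays at least $\frac12$, and $\dim V(S)\ge2^{\mu(S)}/(4L^2)$. ∎

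Next we turn dimension into rank.

**LEMMA 6.3.** *Assume that $a_1/a_2$ is algebraic. There is a constant $C_1$ with the following property. Let $U$ be spanned by $N$ independent monomials with exponents in $[0,\varepsilon n)^2$. Let $Y$ consist of $M\ge C_1Nl$ integers from $[0,\varepsilon n)$. Then $\operatorname{rk}(U,W(Y))\ge N/4$.*

*Proof.* By Lemma 6.1, at least $N/2$ of the orders of $U$ at $s=0$ are at most $3N$. The matrix of the Taylor coefficients of orders $0,\dots,3N$ of our monomials therefore has a nonsingular submatrix $A$ of order $N'\ge N/2$.

Each entry of $A$ is the value at $\omega$ of a Laurent polynomial with integer coefficients and exponents in $[-3N,3N]$. The norm of this polynomial is at most the corresponding Taylor coefficient of $((1+s)/(1-s))^{2n}$. Evaluation at $s=1/n$ bounds that coefficient by $Cn^{3N}$. Hence $\det A=q(\omega)$, where $q$ has integer coefficients, exponents in $[-3N^2,3N^2]$, and $\|q\|\le n^{CN^2}$.

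The number $\omega$ is algebraic. For an integer Laurent polynomial $q$ with exponents in $[-D,D]$ and $q(\omega)\ne0$, Liouville's inequality [21, Chapter 3] gives $|q(\omega)|\ge(2^D\|q\|)^{-C}$, where $C$ depends only on $\omega$. Thus

$$|\det A|\ge n^{-CN^2}.\tag{6.4}$$

Suppose that $\operatorname{rk}(U,W(Y))<N/4$. Then the span of the $N'$ selected monomials has a subspace of dimension greater than $N/4$ whose elements $f$ satisfy the hypothesis of Lemma 4.2. For $|s|\le1/n$ we have $z_2(s)=e^{\mathrm i\theta}$ with $|\theta|\le C/n$. This is within the range of that lemma if $C_1$ is large. By Cauchy's inequality, the Taylor coefficients of $f(z(s))$ up to order $3N$ are at most $n^{3N+C}e^{-cM}\|f\|$.

It follows that more than $N/4$ singular values of $A$ are at most $n^{CN}e^{-cM}$. All of them are at most $n^{CN}$. So $|\det A|\le n^{CN^2}e^{-cMN/4}$, which contradicts (6.4) if $C_1$ is large. ∎

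The last lemma of this section shows that a few shifts of a large space of monomials contain most of the space $W$ of an interval.

**LEMMA 6.4.** *Let $\rho,\Lambda$ be positive integers with $6\rho\le\Lambda\le n$, and let $H=W(\{0,\dots,\Lambda-1\})$. Let $U$ have dimension $N\ge1$ and be spanned by monomials with exponents in $[0,\rho)^2$. Then there is a set $\Gamma$ of at most $16l\Lambda/N$ vectors $v\in\mathbb Z^2$, $|v|\le\Lambda$, such that $E=\sum_{v\in\Gamma}z^vU$ satisfies $\dim((E+H)/E)\le45\rho$.*

*Proof.* Elements of $U$ have poles only at the punctures, of order at most $2\rho$. Fix a puncture $p$. Counting zeros as poles of negative order, the pole orders of $U$ at $p$ form a set $O\subset[-6\rho,2\rho]$ of $N$ integers.

For $1\le q\le\Lambda+6\rho$ there is a monomial $z^v$, $|v|\le\Lambda$, with pole order $q$ at $p$ and at most 1 at the other punctures. At the pole of $\alpha$ take $\alpha^q\beta^{\,q\bmod2}$; the other three cases are symmetric.

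Every integer $o\in(2\rho+1,\Lambda]$ belongs to $O+q$ for $N$ of these at most $2\Lambda$ values of $q$. If we draw $\lceil2l\Lambda/N\rceil\le4l\Lambda/N$ values independently and uniformly, a given $o$ is missed with probability at most $e^{-l}<1/n$. So some draw covers every $o$. Let $\Gamma$ collect the corresponding exponents for all four punctures.

For each $p$ and $o$, the space $E$ now contains a function with pole order $o$ at $p$ and at most $2\rho+1$ elsewhere. These functions are independent, so $\dim E\ge4(\Lambda-2\rho-1)$. All pole orders in $E+H$ are at most $\Lambda+8\rho$, so $\dim(E+H)\le4(\Lambda+8\rho)+1$. The difference is at most $40\rho+5$. ∎

## 7. Arbitrary orderings and trees in two dimensions

We keep $d=2$. The other columns of $\boldsymbol G$ allow us to insert a shift into (2.3).

**LEMMA 7.1.** *Let $S'\subset S$ and $T'\subset S^c$ contain no digits of level $l-1$. Then for $v\in\mathbb Z^2$ with $|v|\le n/2$,*

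$$\operatorname{rk}(V(S'),z^vV(T'))\le(l+1)^2\,r(S).$$

*Proof.* Extend $\boldsymbol G$ to $\mathbb Z^2\times\mathbb Z^2$ by its expansion in the eigenvectors $\prod_k\sin((x_k+1)h\nu_k)$. In each coordinate the extension is odd about $-1$ and about $n$. For any $y\in\mathbb Z^2$, the restriction of $\boldsymbol G(\cdot,y)$ to $\Omega$ is thus zero or, up to sign, a column of the original matrix.

The identity $\sin((p+q+1)\theta)\sin\theta=\sin((p+1)\theta)\sin((q+1)\theta)-\sin(p\theta)\sin(q\theta)$ gives

$$\boldsymbol G(x+y,0)=\sum_{\delta\in\{0,1\}^2}(-1)^{\delta_1+\delta_2}\,\boldsymbol G(x-\delta,y-\delta).$$

As a function of $x\in\Omega$, each nonzero term is a signed column to which the lower shift matrix has been applied in $\delta_1+\delta_2$ directions. The shift matrix is a sum of $l$ Kronecker products of $2\times2$ matrices, one for each length of the carry (cf. [9, Lemma 3.1]). Such a product does not increase the rank of any unfolding of a vector. Hence the unfolding of $\boldsymbol G(\cdot+y,0)$ over $X(S)\times X(S^c)$ has rank at most $(l+1)^2r(S)$.

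Finally, $u(x)=\boldsymbol G((n-1-x_1,x_2),0)=-\boldsymbol G(x+(n+1)e_1,0)$ for $0\le x_1\le n-1$ and all $x_2$. The first and last expressions are odd about $x_1=-1$, so they agree for $-n-1\le x_1\le n-1$. This range contains the first coordinates of $X(S')+X(T')+v$. Taking $y=v+(n+1)e_1$ completes the proof. ∎

For $T\subset\mathcal D$ let $J(T)$ be the largest level at which the minimum defining $\mu(T)$ is attained. Put

$$\mu_*(T)=J(T)+\max_{k=1,2}\#\{\text{digits of direction }k\text{ in }T_{\ge J(T)}\}.$$

Then $\mu_*(T)\le\mu(T)$, and $\mu_*(T)$ is at least the number of digits of $T$ in either direction. Equivalently, $J(T)$ is the largest $j$ such that $T$ has at least $j-i$ digits in levels $i,\dots,j-1$ for every $i\le j$. This description shows that $J$ is monotone under inclusion and that $\mu(T_{<J(T)})=J(T)$.

Let $\lambda=\lceil4\log_2l\rceil$, and define $l'$ by $2^{l'+\lambda}=\varepsilon n$.

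**LEMMA 7.2.** *Assume that $a_1/a_2$ is algebraic and $l$ is sufficiently large. For $S\subset\mathcal D$ put $S'=S_{<l'}$ and $T'=(S^c)_{<l'}$. Then*

$$r(S)\ge c\,l^{-11}\,2^{\min\{\mu(S'),\,\mu_*(T')\}}.$$

*Proof.* Exchanging the directions if necessary, we may assume that the maximum in $\mu_*(T')$ is attained for $k=2$. Put $J=J(T')\le l'$, $\rho=2^J$, and $\Lambda=2^\lambda\rho\le\varepsilon n$. By Lemma 6.2, the space $U=V(T'_{<J})$ has dimension at least $\rho/(64l^2)$. Lemma 6.4 provides $H$, $E$, and $\Gamma$ with $|\Gamma|\le Cl^7$.

Let $T''$ consist of the digits of $T'$ of direction 2 and level at least $J+\lambda$. Then $H\,V(T'')=W(Y)$ for a set $Y\subset[0,\varepsilon n)$ of $2^t$ integers, where

$$t=J+\lambda+|T''|,\qquad\mu_*(T')\le t\le l'+\lambda.$$

We next enlarge $S'$. A set $Z$ with $\mu(Z)<t$ has $J(Z)<t$. It contains no digit of level $J(Z)$, because that level is the largest minimizer. Adding such a digit raises $\mu(Z)$ by one. After $b=\max\{t-\mu(S'),0\}$ steps we obtain a set $S''\subset\mathcal D_{<l'+\lambda}$ with $\mu(S'')\ge t$. It need not be disjoint from $T'$.

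By Lemma 6.2, $V(S'')$ contains $N=\lceil2^t/(64l^2)\rceil$ independent monomials with exponents in $X(S'')$. Since $2^t\ge l^4$, we have $2^t\ge C_1Nl$ for large $l$. Lemma 6.3 gives

$$\operatorname{rk}(V(S''),H\,V(T''))\ge2^t/(256l^2).$$

The space $H\,V(T'')$ lies in the sum of $E\,V(T'')$ and a space of dimension at most $45\rho\,2^{|T''|}\le45\cdot2^t/l^4$. For large $l$ we conclude that

$$\operatorname{rk}(V(S''),E\,V(T''))\ge2^t/(512l^2).\tag{7.1}$$

On the other hand, $V(S'')$ is a sum of $2^b$ spaces $z^vV(S')$, and $E\,V(T'')$ lies in a sum of $|\Gamma|$ spaces $z^{v'}V(T')$. In all cases $|v+v'|\le2\varepsilon n\le n/2$. By Lemma 7.1, the left-hand side of (7.1) is at most $C2^bl^9r(S)$. The claim follows because $t-b=\min\{t,\mu(S')\}$. ∎

**THEOREM 7.3.** *Let $d=2$, $a_1,a_2>0$, and $l\ge2$. Every ordering $\pi$ and every binary tree $\mathcal T$ satisfy*

$$R(\pi)\ge c\,l^{-14}n^{2/3},\qquad R(\mathcal T)\ge c\,l^{-13}n^{1/2}.$$

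*The interleaved ordering and the tree of Corollary 3.2 attain these bounds up to constants and the powers of $l$.*

*Proof.* We may assume that $l$ is large and $a_2=1$. The minors of (1.2) are rational functions of $a_1$ with rational coefficients, regular for $a_1>0$. A minor that is nonzero at $a_1=1$ is nonzero at every transcendental $a_1$. It therefore suffices to treat algebraic $a_1$.

Each cut of $\pi$ or $\mathcal T$ induces a partition $(S',T')$ of $\mathcal D_{<l'}$. Since $r(S)=r(S^c)$, Lemma 7.2 applies with the two parts in either order. As $2^{l'}\ge cn/l^4$, we need a partition for which $\min\{\mu(S'),\mu_*(T')\}$ is at least $2l'/3-1$ in the case of an ordering, and at least $l'/2$ in the case of a tree.

*Orderings.* If $J(S')\le J(T')=J$, then

$$\mu(S')+2\mu_*(T')\ge|S'_{\ge J}|+2J+|T'_{\ge J}|=2l'.\tag{7.2}$$

Let $(S_i,T_i)$, $0\le i\le2l'$, be the successive partitions induced by $\pi$, and put $\gamma=2l'/3$. The numbers $\mu(S_i)$ increase from 0 to $l'$, and the numbers $\mu(T_i)$ decrease from $l'$ to 0, in steps of at most one. Let $p$ be the last index with $\mu(S_p)\le\gamma$, and let $q$ be the first index with $\mu(T_q)\le\gamma$. Both values exceed $\gamma-1$.

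If $J(S_p)\le J(T_p)$, then (7.2) gives $\mu_*(T_p)\ge\gamma$, and $(S_p,T_p)$ is the required partition. If $J(T_q)\le J(S_q)$, the same argument applies to $(T_q,S_q)$.

Otherwise $q<p$, because $J(S_i)-J(T_i)$ is nondecreasing. Then $\mu(T_p)\le\gamma$ and $\mu_*(S_p)\le\mu(S_p)\le\gamma$. Inequality (7.2) for $(T_p,S_p)$ forces $\mu(T_p)=\mu_*(S_p)=\gamma$, so this partition serves.

*Trees.* There are $l'$ digits of direction 2 in $\mathcal D_{<l'}$. Direct each edge towards a side containing at least half of them. Some node has no outgoing edge, and it is not a leaf because $l'>2$. Its three branches partition $\mathcal D_{<l'}$ into sets $S^1,S^2,S^3$. The complement of each of these sets in $\mathcal D_{<l'}$ has $\mu_*\ge l'/2$.

Number the branches so that $J=J(S^1)$ is the largest of the three values $J(S^i)$. Then

$$2\mu(S^1)+\mu(S^2)+\mu(S^3)\ge2J+\sum_{i=1}^3|S^i_{\ge J}|=2l'.$$

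Hence some branch has $\mu(S^i)\ge l'/2$, and its edge gives the required partition. ∎

## 8. Conclusion

Theorems 5.1 and 7.3 show how far the exact inversion result of [9] extends beyond one dimension. For the two-dimensional matrix (1.1), the sequential ordering has rank $n$ between the two directions. Reordering the digits lowers the exponent to $2/3$, a binary tree lowers it to $1/2$, and neither exponent can be improved within its class of formats. In particular, no such format gives exact ranks that are polylogarithmic in $n$.

As pointed out in [9], a matrix of high rank may still have products of low rank with vectors of interest. Our lower bounds use $r(S)$ only as an upper bound on the corresponding ranks of the columns of $\boldsymbol G$. They therefore hold already for the solution of the discrete Poisson equation with a suitable unit vector, of QTT rank one, as the right-hand side. In Theorem 5.1 this is a point source in a corner. In Theorem 7.3 the source may depend on the format.

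For $d\ge3$ we have determined the exponent only for the interleaved ordering. Proposition 2.1 and Corollary 3.2 place the best exponent over all orderings between $1/2$ and $d(d-1)/(2d-1)$, and we leave its value open. We have not tried to optimize the logarithmic factors in (1.4), and we have not treated finite element matrices or other boundary conditions.

## REFERENCES

[1] M. Bachmayr and V. Kazeev, *Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs*, Found. Comput. Math., 20 (2020), pp. 1175–1236.

[2] W. D. Brownawell and D. W. Masser, *Vanishing sums in function fields*, Math. Proc. Cambridge Philos. Soc., 100 (1986), pp. 427–434.

[3] A. Chattopadhyay, B. Grenet, P. Koiran, N. Portier, and Y. Strozecki, *Computing the multilinear factors of lacunary polynomials without heights*, arXiv:1311.5694, 2013.

[4] R. J. Duffin, *Basic properties of discrete analytic functions*, Duke Math. J., 23 (1956), pp. 335–363.

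[5] I. P. Gavrilyuk, W. Hackbusch, and B. N. Khoromskij, *Hierarchical tensor-product approximation to the inverse and related operators for high-dimensional elliptic problems*, Computing, 74 (2005), pp. 131–157.

[6] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[7] W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl., 15 (2009), pp. 706–722.

[8] H. Hasegawa, *Spectral quantized tensorization: One compressed log-spectrum for all powers of covariance and precision operators*, arXiv:2612.01758, 2026.

[9] V. A. Kazeev and B. N. Khoromskij, *Low-rank explicit QTT representation of the Laplace operator and its inverse*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 742–758.

[10] R. Kenyon, *The Laplacian and Dirac operators on critical planar graphs*, Invent. Math., 150 (2002), pp. 409–439.

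[11] B. N. Khoromskij, *$\mathcal O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling*, Constr. Approx., 34 (2011), pp. 257–280.

[12] B. N. Khoromskij and I. V. Oseledets, *QTT approximation of elliptic solution operators in higher dimensions*, Russian J. Numer. Anal. Math. Modelling, 26 (2011), pp. 303–322.

[13] P. Koiran and M. Skomra, *Intersection multiplicity of a sparse curve and a low-degree curve*, arXiv:1904.00702, 2019.

[14] C. Marcati, M. Rakhuba, and C. Schwab, *Tensor rank bounds for point singularities in $\mathbb R^3$*, arXiv:1912.07996, 2019.

[15] I. V. Oseledets, *Approximation of $2^d\times2^d$ matrices using tensor decomposition*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2130–2145.

[16] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[17] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

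[18] S. Rohshap, J.-W. Li, A. Lorenz, S. Hasil, K. Held, A. Kauch, and M. Wallerberger, *Entanglement across scales: Quantics tensor trains as a natural framework for renormalization*, arXiv:2507.19069, 2025.

[19] J. F. Voloch, *Diagonal equations over function fields*, Bol. Soc. Brasil. Mat., 16 (1985), pp. 29–39.

[20] L. Vysotsky and M. Rakhuba, *Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices*, arXiv:2205.04335, 2022.

[21] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*, Springer, Berlin, 2000.

[22] N. L. Zamarashkin, I. V. Oseledets, and E. E. Tyrtyshnikov, *The tensor structure of the inverse of a Toeplitz band matrix*, Dokl. Math., 80 (2009), pp. 669–670.
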